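# The Price of Linear Smoothing in Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that threshold a linear smoother attain the minimax rate of welfare regret when $K$ weak treatment effects are $\beta$-Hölder in $d$ covariates. We ask whether they are optimal beyond the rate. For fixed $K$, we characterize the admissible ones among smoothers with symmetric neighborhoods. As $K$ grows on a grid, we show that the minimax regret has a sharp constant and that every linear policy misses it. Model selection does not help: approaching the constant requires choosing among $\exp\{\Theta(K^{d/(2\beta+d)})\}$ linear policies, however the choice is made. The proof rests on a new characterization of Gaussian scale mixtures as the only processes whose Bayes decision boundaries are flat along a nondegenerate continuum of tasks.

## 1 Introduction

A personalized policy makes one treatment decision per covariate cell. In digital experiments the evidence in each cell is weak, so neighboring cells must share it. Koch, Chou, Bibaut and Kallus (2026) do this by thresholding a linear smoother. They prove that partition, kernel and spline policies attain the minimax regret rate $K^{-\beta/(2\beta+d)}$, and that cross-validation preserves this rate. Their bounds differ by an unspecified constant, which leaves open whether linearity costs any welfare to first order.

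There are good reasons to expect that it does not. Without smoothness, a linear policy is exactly minimax (Koch et al., 2026, Theorem 1). When covariates matter little, pooling is exactly minimax in the model of Stoye (2012). For a *single* decision, Yata (2023) shows under mild conditions that a possibly randomized linear rule is exactly minimax over any convex centrosymmetric class; see also Montiel Olea, Qiu and Stoye (2025). Treatment choice is thus kinder to linear methods than estimation of a single functional, where nonlinear methods can improve on them (Sacks and Strawderman, 1982).

We show that linearity has a first-order price for every $\beta\in(0,1]$ and every $d$. Our main result, Theorem 3, also determines how much model selection is needed to remove it. Selection among $\exp\{cK^{d/(2\beta+d)}\}$ linear policies leaves a fixed gap when $c$ is small, and a large enough $c$ makes the gap arbitrarily small. In particular, cross-validation over polynomially many smoothers is not asymptotically minimax. We know of no earlier separation between linear and unrestricted policies in this model.

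Under squared error, the efficiency of linear methods depends on whether Gaussian priors are least favorable (Pinsker, 1980; Donoho, Liu and MacGibbon, 1990), since a linear posterior mean forces a Gaussian prior. That argument fails for policies, which reveal only the *sign* of the posterior mean. Indeed, Theorem 1 shows that for every finite $K$, many linear policies are Bayes for priors inside the Hölder class. Theorem 2 shows that Gaussianity returns when the tasks form a continuum.

## 2 Framework and Notation

We use the model of Koch et al. (2026), written on their rescaled signal scale.

### 2.1 Tasks, Signals, and Regret

There are $K$ tasks, with distinct features $x_k\in\mathbb R^d$ and positive weights $p_k$ that sum to one.

**Assumption 1 (Smooth Weak Signals).** We observe independent $Z_k\sim\mathcal N(g(x_k),\sigma_k^2)$, where $0<\underline\sigma\le\sigma_k\le\overline\sigma$. For fixed $\beta\in(0,1]$ and $L,H>0$, the signal lies in
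$$\mathcal H=\{g:\mathbb R^d\to[-H,H]\ :\ |g(x)-g(y)|\le L\|x-y\|^\beta\text{ for all }x,y\}.$$

Treating with probability $\pi$ when the effect is $a$ incurs the loss $\lambda(a,\pi)=a^+-a\pi$. This loss is nonnegative, affine in $\pi$, and 1-Lipschitz in $a$. A rule $\pi(Z)\in[0,1]^K$ has *regret*
$$R_K(g,\sigma,\pi)=\sum_kp_k\,\mathbb E\,\lambda(g(x_k),\pi_k).$$
The minimax regret is $R_K^*=\inf_\pi\sup_{g,\sigma}R_K$. Rules may use independent randomization, which does not change $R_K^*$. Koch et al. also supply standard-error estimates with an unrestricted law. These are uninformative in the worst case, so we omit them.

### 2.2 Linear Policies and Libraries

**Definition 1 (Linear Policy).** A policy is *linear* if $\pi_k(Z)=\psi_k((WZ)_k)$ for a deterministic matrix $W$ and nondecreasing functions $\psi_k:\mathbb R\to[0,1]$. The *threshold policy* of $W$ is $\pi^W_k=\mathbf 1\{(WZ)_k>0\}$.

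The weights may be negative or nonlocal, and may depend on $(\beta,L,H)$. The functions $\psi_k$ accommodate task-specific thresholds and the randomized rules of Yata (2023).

**Definition 2 (Selection from a Library).** A *library* is a finite set of linear policies. A *selection rule* picks one member, by any function of $Z$ and independent randomness, and applies it to $Z$. We write $R_K^*(J)$ for the infimum of the worst-case regret over libraries of size at most $J$ and over their selection rules.

### 2.3 The Many-Task Limit

Our asymptotic results use the following design.

**Assumption 2 (Grid Design).** The $x_k$ are the centers of $K=N^d$ congruent cubes that tile $[0,1]^d$. The weight $p_k$ is the integral over the $k$th cube of a fixed probability density $p$ with $0<p\le\overline p$.

The natural resolution and regret scale are
$$r_K=\Big(\frac{\overline\sigma^2}{L^2K}\Big)^{1/(2\beta+d)},\qquad \alpha_K=Lr_K^\beta .$$
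The rescaled signal $f(t)=g(r_Kt)/\alpha_K$ belongs to
$$\mathcal F=\{f:\mathbb R^d\to\mathbb R\ :\ |f(s)-f(t)|\le\|s-t\|^\beta\text{ for all }s,t\}.$$

In the limit experiment, we draw $f$ from a prior $\mu$ on $\mathcal F$ and observe $Y=f+\xi$, where $\xi$ is independent white noise on $\mathbb R^d$. That is, we observe $Y(u)=\langle u,f\rangle+\xi(u)$ for every compactly supported $u\in L^2$. Let $m(Y)=\mathbb E[f(0)\mid Y]$ be the mean of the posterior law of $f(0)$. The Bayes rule treats the origin when $m(Y)>0$, and its regret is
$$\mathcal B(\mu)=\mathbb E\min\big\{\mathbb E[f(0)^+\mid Y],\ \mathbb E[f(0)^-\mid Y]\big\}.$$
We call $\mu$ *stationary* if it is invariant under all translations.

## 3 Linear Policies as Bayes Rules

We first ask which priors make a linear policy optimal.

### 3.1 Positive Semidefiniteness Decides Admissibility

A rule is *admissible* if no other rule has weakly smaller regret for all $g\in\mathcal H$ and strictly smaller regret for some.

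**Theorem 1 (Admissible Smoothers).** *Suppose Assumption 1 holds with known variances. Let $W$ have no zero row, and suppose $W_{kj}=0$ exactly when $W_{jk}=0$. Then $\pi^W$ is admissible if and only if $DW$ is symmetric and positive semidefinite for some diagonal matrix $D$ with positive entries. In that case, $\pi^W$ is the essentially unique Bayes rule for a prior on $\mathcal H$.*

Appendix A.1 contains the proof. Theorem 1 is a welfare counterpart of Cohen's (1966) characterization of admissible linear estimators. Unlike Cohen's condition, ours places no upper bound on eigenvalues and does not involve the variances.

Partition pooling and series regression have weights $W_{kj}=a_jb(x_k)^\top G^{-1}b(x_j)$, with $a_j>0$ and $G$ positive definite. Taking $D=\operatorname{diag}(a)$ shows that they are always admissible.

A policy based on an even kernel is admissible exactly when its kernel matrix $\mathbf K$ is positive semidefinite, which parallels Cline (1988) for density estimation. The Epanechnikov kernel $(1-\|u\|^2)^+$ fails this test once its bandwidth spans two grid steps. On three consecutive collinear tasks, $v=(1,-2,1)$ gives $v^\top\mathbf Kv=0$ but $\mathbf Kv\ne0$.

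### 3.2 Flat Decision Boundaries Force Gaussianity

In Gaussian noise, shifting the data by $u$ reweights the posterior by $e^{\langle u,f\rangle}$. Condition (1) below therefore says that the Bayes decision boundary of every task is a hyperplane.

**Theorem 2 (Rigidity).** *Let $(f(x))_{x\in I}$ be a process on an open interval. Suppose each $f(x)$ has all exponential moments and is not almost surely zero. Let $W:I^2\to(0,\infty)$ and $b:I\to\mathbb R$ be continuous, with every finite principal submatrix of $W$ nonsingular. Suppose that, for every $x\in I$ and every finitely supported $u:I\to\mathbb R$,*
$$\mathbb E\Big[f(x)\,e^{\sum_yu_yf(y)}\Big]=0\quad\text{whenever}\quad\sum_yW_{xy}u_y=b_x.\tag{1}$$
*Then, after multiplying each pair $(W_{x\cdot},b_x)$ by a positive number, $W$ is symmetric and positive definite, and $f$ has the finite-dimensional distributions of*
$$\sqrt\theta\,\Gamma-\theta b .$$
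*Here $\Gamma$ is a centered Gaussian process with covariance $W$, and $\theta\ge0$ is independent of $\Gamma$.*

Appendix A.2 contains the proof. Conversely, every such mixture with exponential moments satisfies (1).

Earlier characterizations assume that the whole posterior mean is linear (Diaconis and Ylvisaker, 1979), that the posterior median is linear (Barnes et al., 2023), or that all regressions within the span of the process are linear (Hardin, 1982). Theorem 2 constrains only where the posterior mean vanishes. The continuum is essential, because the priors in Theorem 1 have bounded support.

## 4 The Price of Linearity

A nondegenerate Gaussian scale mixture has unbounded increments, so it cannot live on a Hölder class. We now turn this into a regret bound.

### 4.1 The Minimax Constant Exists

**Proposition 1 (Sharp Constant).** *The maximum $\rho=\max\{\mathcal B(\mu):\mu\text{ stationary}\}$ is attained and lies in $(0,\infty)$. Under Assumptions 1–2, $R_K^*/\alpha_K\to\rho$.*

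Appendix A.3 contains the proof, which follows the renormalization and minimax-Bayes approach of Donoho and Low (1992) and Donoho and Johnstone (1998). The constant $\rho$ depends only on $(\beta,d)$.

### 4.2 The Limiting Bayes Rule is not Linear

Split the noise into two independent halves. This gives $Y=U+V$ with $U=f+\xi^{(1)}/\sqrt2$ and $V=\xi^{(2)}/\sqrt2$. Let $(U',V')$ be an independent copy of $(U,V)$.

**Proposition 2 (Crossed Decisions).** *If $\mu$ is stationary and $\mathcal B(\mu)>0$, then with positive probability*
$$\min\{m(U+V),\,m(U'+V')\}>0>\max\{m(U+V'),\,m(U'+V)\}.\tag{2}$$

Appendix A.4 derives this from Theorem 2. No linear policy can reproduce all four decisions in (2), because the two pairs of datasets have the same sum. This is the classical exclusive-or obstruction for threshold functions (Elgot, 1961).

### 4.3 Model Selection Needs Exponentially Many Candidates

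**Theorem 3 (Price of Linearity).** *Suppose Assumptions 1–2 hold.*

*(a) There are $\eta=\eta(\beta,d)>0$ and $c=c(\beta,d,\overline p)>0$ such that*
$$\liminf_{K\to\infty}\frac{R_K^*\big(\exp(c\,r_K^{-d})\big)}{\alpha_K}\ge\rho+\eta .$$
*This remains true if every $\sigma_k$ is known to equal $\overline\sigma$.*

*(b) For every $\eta'>0$ there is $C<\infty$ such that*
$$\limsup_{K\to\infty}\frac{R_K^*\big(\exp(C\,r_K^{-d})\big)}{\alpha_K}\le\rho+\eta' .$$

Appendix A.5 contains the proof. Since $r_K^{-d}\asymp K^{d/(2\beta+d)}$, a nearly minimax selection rule must transmit a fixed amount of information per smoothing window, and that amount suffices. A library of size one shows that no sequence of linear policies is asymptotically minimax.

Part (a) covers the cross-validated policy of Koch et al. (2026, Proposition 3) with polynomially many candidates. Their fold estimates equal $Z$ plus independent residuals whose law does not involve $g$, so their procedure is a selection rule. Part (a) also covers separate tuning on $o(r_K^{-d}/\log K)$ regions, with polynomially many candidates in each. It does not cover trees grown from the data to order $r_K^{-d}$ leaves, and the construction in part (b) shows why it cannot.

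## 5 Conclusion

Linear smoothing policies have the right rate, and many are admissible at every sample size. Yet their worst-case regret exceeds the minimum by a fixed factor, even after cross-validation. The exact optimality of linear rules for one decision thus does not extend to personalization.

Our proof gives no numerical value for $\rho$ or $\eta$, so it does not say how large the gain is in a given experiment. Computing these constants and treating $\beta>1$ remain open.

## References

- Barnes, L. P., Dytso, A., Liu, J., and Poor, H. V. (2023). $L^1$ estimation: On the optimality of linear estimators. arXiv:2309.09129.
- Cline, D. B. H. (1988). Admissible kernel estimators of a multivariate density. *Ann. Statist.* 16.
- Cohen, A. (1966). All admissible linear estimates of the mean vector. *Ann. Math. Statist.* 37.
- Diaconis, P., and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.
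- Donoho, D. L., and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.
- Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- Donoho, D. L., and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20.
- Elgot, C. C. (1961). Truth functions realizable by single threshold organs. *Symposium on Switching Circuit Theory and Logical Design*.
- Hardin, C. D. (1982). On the linearity of regression. *Z. Wahrsch. Verw. Gebiete* 61.
- Kingman, J. F. C. (1972). On random sequences with spherical symmetry. *Biometrika* 59.
- Koch, B., Chou, W., Bibaut, A., and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.
- Montiel Olea, J. L., Qiu, C., and Stoye, J. (2025). Decision theory for treatment choice problems with partial identification. arXiv:2312.17623.
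- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.
- Sacks, J., and Strawderman, W. (1982). Improvements on linear minimax estimates. *Statistical Decision Theory and Related Topics III*.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Stoye, J. (2012). Minimax regret treatment choice with covariates or with limited validity of experiments. *J. Econometrics* 166.
- Yata, K. (2023). Optimal decision rules under partial identification. arXiv:2111.04926.

# Supplementary Materials

## A Mathematical Proofs

In rescaled units, the tasks $t_k=x_k/r_K$ fill $[0,T]^d$ with spacing $\Delta=T/N$, where $T=1/r_K\to\infty$. We have $\Delta^d=\alpha_K^2/\overline\sigma^2\to0$, so the rescaled data are
$$\widetilde Z_k=Z_k/\alpha_K\sim\mathcal N\big(f(t_k),\,\Delta^{-d}v_k\big),\qquad v_k=\sigma_k^2/\overline\sigma^2\le1 .$$

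Let $\mathcal U$ be the linear span of the indicators of dyadic cubes. The Haar bases of the integer unit cubes form an orthonormal basis $e_1=\mathbf 1_{[0,1)^d},e_2,\dots$ of $L^2(\mathbb R^d)$ whose linear span is $\mathcal U$. Put $\mathcal U_n=\operatorname{span}(e_1,\dots,e_n)$, and identify $Y$ with its coordinates $Y_i=Y(e_i)$.

### A.1 Proof of Theorem 1

Let $\Sigma=\operatorname{diag}(\sigma_k^2)$. The feasible vectors $h=(g(x_k))_k$ lie in $[-H,H]^K$ and include a neighborhood of zero. Multiplying by $\Sigma$ on both sides shows that the stated condition is equivalent to the following one: $A=DW\Sigma$ is symmetric and positive semidefinite for some positive diagonal $D$.

**Sufficiency.** Let $\omega$ be uniform on the unit sphere. Take as prior the law of $h=\varepsilon A^{1/2}\omega$, reweighted by $\exp(h^\top\Sigma^{-1}h/2)$. Its support is feasible for small $\varepsilon$.

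For every vector $v$, $\mathbb E[\omega e^{\omega^\top v}]$ is a positive multiple of $v$. Hence the posterior mean of $h$ is a positive multiple of $A\Sigma^{-1}Z=DWZ$. Its coordinates are almost surely nonzero, so $\pi^W$ is the essentially unique Bayes rule. It is therefore admissible.

**Necessity.** Join $k$ and $j$ when $W_{kj}\ne0$. If the condition fails, it fails on some connected component. It suffices to improve the policy on that component, so we assume the graph is connected. Consider the nonempty open convex cones
$$\mathcal C_1=\{B:B+B^\top\succ0\},\qquad \mathcal C_2=\Big\{B:\sum_j(W\Sigma)_{kj}B_{kj}<0\text{ for all }k\Big\}.$$

Suppose they are disjoint. Then some $A\ne0$ has $\operatorname{tr}(A^\top B)\ge0$ on $\mathcal C_1$ and $\operatorname{tr}(A^\top B)\le0$ on $\mathcal C_2$. The first property makes $A$ symmetric and positive semidefinite. The second gives $A=DW\Sigma$ with $D\ge0$ diagonal. If $D_k>0$ and $W_{kj}\ne0$, then $A_{jk}=A_{kj}\ne0$, so $D_j>0$. By connectedness, $D$ is positive, a contradiction.

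We may therefore pick $B\in\mathcal C_1\cap\mathcal C_2$. Uniformly on $[-H,H]^K$,
$$\sum_kh_k\sinh(\varepsilon(Bh)_k)=\varepsilon\,h^\top Bh+O(\varepsilon^3\|h\|^4).$$
Fix $\varepsilon$ so small that this is positive for all nonzero $h$ in the cube.

Put $z^{(k)}=\varepsilon\Sigma B_{k\cdot}^\top$, so that $(Wz^{(k)})_k<0$. Choose a ball $O$ centered at zero such that $(Wz)_k<0$ on $z^{(k)}+O$ for every $k$. With $\varphi$ the $\mathcal N(0,\Sigma)$ density, define
$$\pi_k'(z)=\pi_k^W(z)+\frac{\gamma}{p_k\varphi(z)}\Big(\mathbf 1\{z\in z^{(k)}+O\}-\mathbf 1\{z\in-z^{(k)}+O\}\Big).$$
This lies in $[0,1]$ for small $\gamma>0$. It lowers the regret by
$$2\gamma\,e^{-h^\top\Sigma^{-1}h/2}\int_Oe^{h^\top\Sigma^{-1}z}\,dz\ \sum_kh_k\sinh(\varepsilon(Bh)_k),$$
which is positive for every feasible $h\ne0$. $\square$

### A.2 Proof of Theorem 2

We work on the space of finitely supported $u:I\to\mathbb R$, and write $\partial_x=\partial/\partial u_x$. A function is *analytic* if it is real-analytic on every finite-dimensional affine subspace of its domain. Define
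$$M(u)=\mathbb Ee^{\langle u,f\rangle},\qquad S_x(u)=\sum_yW_{xy}u_y-b_x .$$
For finite $X\subset I$, let $E_X=\{u:S_x(u)=0\text{ for all }x\in X\}$. We abbreviate $E_{\{x,y\}}$ to $E_{xy}$, and similarly for other sets.

By nonsingularity, finitely many $S_x$ can be given arbitrary values. In particular, $S_x$ is a nonconstant affine function on $E_X$ when $x\notin X$. We can therefore cancel $S_x$ from analytic identities on $E_X$. We can also divide by $S_x$ any analytic function on $E_X$ that vanishes on $E_{X\cup\{x\}}$. Lemmas 1 and 2, used below, are proved in Appendix A.6.

**Step 1: Symmetry.** By (1), $\partial_xM=S_xQ_x$ with $Q_x$ analytic. On $E_x$ we have $\partial_y\partial_xM=W_{xy}Q_x$. Taking $y=x$ shows that $Q_x>0$ on $E_x$. Equality of mixed partials gives $W_{xy}Q_x=W_{yx}Q_y$ on $E_{xy}$.

Fix $z\in I$, and multiply $(W_{x\cdot},b_x)$ by the continuous factor $W_{zx}/(W_{xz}W_{zz})$. After this change, $W_{xz}=W_{zx}$ and $W_{zz}=1$, so $Q_x=Q_z$ on $E_{xz}$. Let $X$ be a finite set containing $z$. At a point of $E_X$, the Hessian of $M$ in the coordinates $X$ equals $Q_z\,(W_{xy})_{x,y\in X}$. Since $M$ is convex and this matrix is nonsingular, $W$ is symmetric and positive definite.

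**Step 2: A common slope.** We restrict to the hyperplane $E_z$ and put $Q=Q_z$. The directions of $E_z$ are spanned by $D_y=\partial_y-W_{zy}\partial_z$, $y\ne z$. The Schur complement
$$C_{xy}=D_yS_x=W_{xy}-W_{xz}W_{zy}$$
is continuous, symmetric and positive definite on $I\setminus\{z\}$. Since $\partial_zM=0$ on $E_z$ and $Q_x=Q$ on $E_{xz}$,
$$G_x:=D_xM-S_xQ=S_x^2R_x\quad\text{on }E_z$$
for an analytic $R_x$. We claim that $G_x\equiv0$.

For $x\ne y$, expand $D_yD_xM=D_xD_yM$. The terms $C_{xy}Q$ cancel, and $D_xG_y$ vanishes where $S_y=0$. This leaves
$$S_xD_yQ+D_yG_x=0\quad\text{on }E_{yz}.\tag{3}$$
Cancelling one factor $S_x$ and then setting $S_x=0$ gives
$$D_yQ=-2C_{xy}R_x\quad\text{on }E_{xyz}.\tag{4}$$
Thus, for distinct $x,x',y,y',z$,
$$C_{xy}R_x=C_{x'y}R_{x'}\quad\text{and}\quad C_{xy'}R_x=C_{x'y'}R_{x'}\qquad\text{on }E_{xx'yy'z}.$$

The determinant $C_{xy}C_{x'y'}-C_{xy'}C_{x'y}$ is positive at $(y,y')=(x,x')$, and hence nearby. So $R_x=0$ on $E_{xx'yy'z}$ for all $y$ near $x$ and $y'$ near $x'$. Applying Lemma 1 to remove $y'$, then $y$, then $x'$, we get $R_x=0$ on $E_{xz}$.

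Now (4) gives $D_yQ=0$ on $E_{xyz}$ for every $x\notin\{y,z\}$. By Lemma 1, $D_yQ=0$ on $E_{yz}$. Then (3) gives $D_yG_x=0$ on $E_{yz}$. Lemma 2 with $X=\{z\}$ proves the claim.

**Step 3: Spherical symmetry.** Let $q(u)=\frac12u^\top Wu-b^\top u$, so that $\partial_xq=S_x$. Step 2 says that $dM=Q\,dq$ on $E_z$. In sections of dimension at least two, the level sets of $q$ are connected ellipsoids or points. Hence $M=F(q)$ on $E_z$ for some function $F$.

Fix $u^0\in E_z$ and put $q_0=q(u^0)$. Choose an infinite $W$-orthonormal sequence $v_1,v_2,\dots$ that is parallel to $E_z$ and annihilated by $dq(u^0)$. Reweight the law of $f$ by $e^{\langle u^0,f\rangle}$. Then $(\langle v_i,f\rangle)_{i\le n}$ has moment generating function
$$s\mapsto F(q_0+\|s\|^2/2)/F(q_0),$$
so its law is rotation invariant for every $n$.

An infinite sequence with this property is a mixture, over the variance, of i.i.d. centered normal sequences (Kingman, 1972). Therefore $F(s)=\int e^{\theta s}\,\Pi(d\theta)$ for all $s\ge q_0$, where $\Pi$ is a finite measure on $[0,\infty)$ with all exponential moments.

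The analytic function $G=M-\int e^{\theta q}\,\Pi(d\theta)$ vanishes on $E_z\cap\{q>q_0\}$, and hence on $E_z$. It also satisfies $\partial_yG=0$ on $E_y$ for all $y$. Lemma 2, with $X=\emptyset$, $x=z$ and $D_y=\partial_y$, gives $G\equiv0$. Setting $u=0$ shows that $\Pi$ is a probability measure. So $M$ is the moment generating function of $\sqrt\theta\,\Gamma-\theta b$ with $\theta\sim\Pi$. $\square$

### A.3 Proof of Proposition 1

Let $\rho$ be the supremum of $\mathcal B$ over stationary priors.

**Lower bound.** Take a uniformly shifted tiling by unit cubes. On each cube $C$, place the bump $\pm\frac12\operatorname{dist}(\cdot,C^c)^\beta$, with independent fair signs. This is a stationary prior on $\mathcal F$. Given the shift and all other signs, the two signs at the origin yield equivalent laws for $Y$. Hence $\rho>0$. Lemma 3, with $\varepsilon\to0$ and then $A\to\infty$, gives $\liminf R_K^*/\alpha_K\ge\rho$.

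**Local rules.** Call $\phi(Y)\in[0,1]$ *local* if it is a Lipschitz function of finitely many $Y_i$ and equals $\mathbf 1\{Y_1>0\}$ when $|Y_1|$ is large. Give $\mathcal F$ the topology of locally uniform convergence. The sets $\{|f(0)|\le A\}$ are compact, so $\mathcal F$ is locally compact. We have
$$|Y_1-f(0)|\le\zeta:=d^{\beta/2}+|\xi(e_1)|.$$
It follows that the risk $\ell_\phi(f)=\mathbb E_f\lambda(f(0),\phi)$ of a local rule is continuous and vanishes at infinity. The rule $\mathbf 1\{Y_1>0\}$ loses at most $\zeta$, so $\rho<\infty$.

For every prior $\mu$,
$$\inf_{\phi\text{ local}}\int\ell_\phi\,d\mu=\mathcal B(\mu).\tag{5}$$
To see this, let $\phi^*$ be the Bayes rule. Let $\iota$ be a Lipschitz cutoff that equals one on $[-a,a]$ and zero outside $[-a-1,a+1]$. The rule
$$\iota(Y_1)\phi^*+(1-\iota(Y_1))\mathbf 1\{Y_1>0\}$$
has regret at most $\mathcal B(\mu)+\mathbb E[\zeta\mathbf 1\{|Y_1|>a\}]$. Where $\iota(Y_1)\ne0$, we have $|f(0)|\le a+1+\zeta$. So we may replace $\phi^*$, at arbitrarily small cost, by a Lipschitz function of finitely many coordinates that is close to it in probability. Letting $a\to\infty$ proves (5).

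**Local rules on the grid.** A local rule depends on the averages of $Y$ over finitely many disjoint cubes $C$. At task $k$, replace each of them by the average of the $\widetilde Z_j$ with $t_j\in t_k+C$.

Uniformly in $(f,\sigma)$, the mean of this average is within $o(1)$ of the average of $f$ over $t_k+C$. Its variance is $(\overline v+o(1))/|C|$, where $\overline v\le1$ is the mean of the corresponding $v_j$. Let $\widehat v$ be $\Delta^d$ times the sample variance of these $\widetilde Z_j$. Since $f$ has bounded oscillation on the cube, $\widehat v-\overline v\to0$ in probability, uniformly. We add Gaussian noise of variance $(1-\widehat v)^+/|C|$ to each average and apply $\phi$.

The resulting risk at task $k$ is $\ell_\phi(f(t_k+\cdot))+o(1)$, uniformly. For bounded $|f(t_k)|$ this follows from the Lipschitz property. For large $|f(t_k)|$, both risks are small by Gaussian tails.

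If some cube $t_k+C$ leaves $[0,T]^d$, we instead threshold the average of the data within unit distance of $t_k$. These tasks have bounded risk and total weight $O(1/T)$.

**Upper bound.** Rules form a weak-$*$ compact convex set on which regret is affine and continuous. By the minimax theorem (Sion, 1958), some finitely supported prior on $(g,\sigma)$ has Bayes regret at least $R_K^*-\alpha_K/K$. Let $\mu_K$ be the law of $f(t_k+\cdot)$ under this prior, with $k$ drawn independently according to $(p_k)$. For every local $\phi$,
$$R_K^*/\alpha_K\le\int\ell_\phi\,d\mu_K+o(1).$$

Pass to a subsequence along which the left side tends to its upper limit and $\mu_K$ converges vaguely to a measure $\mu$ of mass at most one.

The measure $\mu$ is stationary. Indeed, a fixed translation is within $O(\Delta)$ of a grid translation, and the difference moves any $f\in\mathcal F$ by $O(\Delta^\beta)$ in supremum norm. The grid translation has length $O(r_K)$ in the original units. It therefore changes $(p_k)$ by $o(1)$ in $\ell^1$, by continuity of translation in $L^1$.

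Since $\ell_\phi$ vanishes at infinity, $\limsup R_K^*/\alpha_K\le\int\ell_\phi\,d\mu$. The lower bound forces $\mu\ne0$. With $\mu^*=\mu/\mu(\mathcal F)$, equation (5) yields
$$\rho\le\liminf R_K^*/\alpha_K\le\limsup R_K^*/\alpha_K\le\mathcal B(\mu^*)\le\rho.\qquad\square$$

### A.4 Proof of Proposition 2

Suppose (2) has probability zero. We will find a posterior on $\mathcal F$ to which Theorem 2 applies.

Write $f_i=\langle e_i,f\rangle$. For each $n$, a version of the posterior is
$$\nu_y(df)\propto\exp\Big\{\sum_{i\le n}(y_if_i-f_i^2/2)\Big\}\,\mathbb P(df\mid Y_{>n}=y_{>n}).$$
These versions agree almost surely. Since $|f(0)-f_1|\le d^{\beta/2}$, the variable $f(0)$ has all exponential moments under $\nu_y$. For a compactly supported finite signed measure $u$, including $u\in\mathcal U$, put
$$m_\nu(u)=\int f(0)\,e^{\langle u,f\rangle}\,d\nu .$$
For $u\in\mathcal U_n$, the $n$th version satisfies $\nu_{y+u}\propto e^{\langle u,f\rangle}\nu_y$. So $m(y+u)$ has the sign of $m_{\nu_y}(u)$.

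Call $\nu$ *undecided* if it gives positive mass to both $\{f(0)>0\}$ and $\{f(0)<0\}$. Because $\mathcal B(\mu)>0$, the posterior $\nu_Y$ is undecided with positive probability.

**Step 1: The decision boundary.** Let $\nu$ be undecided, and choose $a>0$ with $\nu(f(0)>a)>0$. Let $u_0$ be the normalized indicator of a dyadic cube at the origin, so small that $|\langle u_0,f\rangle-f(0)|\le a/3$ on $\mathcal F$. For large $s$,
$$m_\nu(su_0)\ge a\,\nu(f(0)>a)\,e^{2sa/3}-e^{sa/3}\int|f(0)|\,d\nu>0 .$$
By symmetry $m_\nu$ also takes negative values, so it has a zero $u\in\mathcal U$. Its derivative there is $v\mapsto\langle v,c\rangle$, where
$$c(t)=\int f(0)f(t)\,e^{\langle u,f\rangle}\,d\nu .$$
The function $c$ is continuous and $c(0)>0$. We call $c/c(0)$ the *normal* at $u$.

**Step 2: All normals coincide.** Let $Y'$ be an independent copy of $Y$. We claim that, almost surely, no $u,u',v\in\mathcal U$ satisfy
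$$m_{\nu_Y}(u+v)>0>m_{\nu_Y}(u-v),\qquad m_{\nu_{Y'}}(u'-v)>0>m_{\nu_{Y'}}(u'+v).\tag{6}$$
Otherwise, by continuity and countability, there are $n$ and fixed $a,a',v\in\mathbb Q^n$ such that both sets
$$G=\{z:m(a+v,z)>0>m(a-v,z)\},\qquad G'=\{z:m(a'-v,z)>0>m(a'+v,z)\}$$
have positive probability under the law of $Y_{>n}$.

Let $\gamma(z)=\mathbb P(U_{>n}+z\in G)$, and define $\gamma'$ from $G'$ in the same way. Changing finitely many coordinates of $z$ replaces the law of $U_{>n}+z$ by an equivalent law. Thus $\{\gamma(V_{>n})>0\}$ is a tail event of positive probability, and it has probability one by Kolmogorov's zero–one law. The same holds for $\gamma'$. By Cauchy–Schwarz, the event
$$(U+V)_{>n},\ (U+V')_{>n}\in G,\qquad (U'+V)_{>n},\ (U'+V')_{>n}\in G'$$
has probability at least $\{\mathbb E[\gamma(V_{>n})\gamma'(V_{>n})]\}^2>0$.

Given the coordinates beyond $n$, the first $n$ coordinates of $(U,U',V,V')$ have a positive density. On the displayed event, (2) holds whenever they are close to $(a,a',v,-v)$. This contradicts our supposition and proves the claim.

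Two distinct normals are linearly independent, since both equal one at the origin. If zeros $u$ of $m_{\nu_Y}$ and $u'$ of $m_{\nu_{Y'}}$ had distinct normals, some $v\in\mathcal U$ would pair positively with the first and negatively with the second. A small multiple of $v$ would then give (6). By Fubini's theorem, there is therefore a nonrandom continuous $w$ with $w(0)=1$ and the following property. Almost surely, if $\nu=\nu_Y$ is undecided, then every zero of $m_\nu$ in $\mathcal U$ has normal $w$.

For large $n$, the zero set in $\mathcal U_n$ is thus a closed smooth hypersurface with constant tangent space $w^\perp$. It contains the whole hyperplane through each of its points. Hence, for some $b(\nu)$,
$$m_\nu(u)=0\quad\text{whenever}\quad\langle u,w\rangle=b(\nu).\tag{7}$$

Property (7) extends from $\mathcal U$ to finitely supported measures. To see this, spread each atom over a small dyadic cube, restore the constraint by a vanishing correction, and use dominated convergence. In particular, $b(\nu)$ is the unique zero of the strictly increasing function $s\mapsto m_\nu(s\delta_0)$.

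**Step 3: The normal is square integrable.** Let $F(y)=\arctan b(\nu_y)$ when $\nu_y$ is undecided, and $F(y)=0$ otherwise. Reweighting preserves undecidedness. For fixed $u\in\mathcal U$, property (7) gives $b(\nu_{Y+u})=b(\nu_Y)-\langle u,w\rangle$ almost surely on the undecided event.

If $w\notin L^2$, there are $u_j\in\mathcal U$ with $\|u_j\|_2\to0$ and $\langle u_j,w\rangle=1$. Then $\mathbb E|F(Y+u_j)-F(Y)|$ is a positive constant.

But this expectation tends to zero for every bounded measurable $F$. That is clear for Lipschitz functions of finitely many coordinates. It follows in general by $L^1$ approximation, because the laws of $Y+u_j$ and $Y$ are within $\|u_j\|_2$ in total variation. Hence $w\in L^2$.

**Step 4: Applying rigidity.** Identify $x\in\mathbb R$ with $(x,0,\dots,0)$. By stationarity, the translate of (7) holds almost surely at all rational $x$ at once. Fix an undecided posterior $\nu$ with this property.

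Choose an open interval $I\ni0$ such that $W_{xy}:=w(y-x)$ is positive on $I^2$, and such that $\nu$ charges both signs of $f(x)$ for each $x\in I$. The latter is possible by the uniform Hölder bound. For rational $x\in I$ and finitely supported $u$ on $\mathbb R^d$,
$$\int f(x)\,e^{\langle u,f\rangle}\,d\nu=0\quad\text{whenever}\quad\langle u,w(\cdot-x)\rangle=b_x.\tag{8}$$
Here $b_x$ is the unique zero of $s\mapsto\int f(x)e^{sf(x)}d\nu$. This function is strictly increasing in $s$ and jointly continuous in $(x,s)$, so $b$ is continuous on $I$. Therefore (8) extends to all $x\in I$.

It remains to check nonsingularity. Let $X\subset I$ be finite. The translates $w(\cdot-x)$, $x\in X$, are linearly independent, as one sees by taking Fourier transforms in $L^2$. So a single $u$ satisfies the constraint in (8) for all $x\in X$. Differentiating (8) at this $u$ gives
$$\int f(x)f(t)\,e^{\langle u,f\rangle}\,d\nu=q_x\,w(t-x)\qquad(x\in X,\ t\in\mathbb R^d),$$
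with $q_x>0$. If $(W_{xy})_{x,y\in X}$ were singular, the Gram matrix on the left would be singular too. Then $\sum_xa_xf(x)=0$ almost surely for some $a\ne0$. This gives $\sum_xa_xq_xw(\cdot-x)=0$, contradicting linear independence.

Theorem 2 now applies to $\nu$, and $\mathbb P(\theta>0)>0$ because $\nu$ is undecided. For distinct $x,y\in I$, the increment $f(x)-f(y)$ is then unbounded under $\nu$. This is impossible on $\mathcal F$. $\square$

### A.5 Proof of Theorem 3

**Part (a).** Fix a stationary $\mu$ with $\mathcal B(\mu)=\rho$. By Proposition 2, there is $\kappa>0$ such that, with probability greater than $4\kappa$, (2) holds with all four values exceeding $\kappa$ in absolute value. The constant $\kappa$ depends only on $(\beta,d)$.

The posterior mean of $f(0)$ clipped to $[-A,A]$ converges almost surely to $m$ as $A\to\infty$. So the same statement holds for the clipped means when $A$ is large. Choose such an $A$, and then $\varepsilon<1/(6d\overline p)$, so that
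$$(1-\varepsilon)\big\{(1-3d\overline p\varepsilon)\,\mathcal B_A(\mu)+\kappa^2/4\big\}-2\varepsilon\ge\rho+\kappa^2/8.\tag{9}$$
Here $\mathcal B_A$ is the clipped Bayes regret. We use the block prior and the discrepancy $\mathsf D$ of Lemma 3, all defined in Appendix A.6.

In each block $Q$, split the noise as $\xi_Q=(\xi_Q^{(1)}+\xi_Q^{(2)})/\sqrt2$. Let $\mathbf V$ collect the $\xi_Q^{(2)}$, and let $\mathbf U$ collect the other independent variables of the construction. By (10), $\widetilde Z$ is a function of $\mathbf U$ plus a function of $\mathbf V$. Let $(\mathbf U',\mathbf V')$ be an independent copy.

Call an inner task $k$ *crossed* if $m_k>\kappa$ at both $(\mathbf U,\mathbf V)$ and $(\mathbf U',\mathbf V')$, while $m_k<-\kappa$ at the other two pairs. Let $\mathsf X$ be the total weight of the crossed tasks.

The inner tasks have weight at least one half, so stationarity gives $\mathbb E\mathsf X\ge2\kappa$. The blocks contribute independently to $\mathsf X$. Their weights sum to one, and each is at most $\overline p(\Lambda/T)^d$. By Hoeffding's inequality,
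$$\mathbb P(\mathsf X<\kappa)\le\exp\Big\{-\frac{2\kappa^2T^d}{\overline p\Lambda^d}\Big\}\le e^{-8cT^d},\qquad c:=\frac{\kappa^2}{4\overline p(\Lambda_0+1)^d}.$$

Now fix a linear policy $\pi$. Its score $s=(WZ)_k$ satisfies
$$s(\mathbf U,\mathbf V)+s(\mathbf U',\mathbf V')=s(\mathbf U,\mathbf V')+s(\mathbf U',\mathbf V).$$
So the smaller score $s_-$ on the left is at most the larger score $s_+$ on the right. If $k$ is crossed, the four values of $\lambda(m_k,\pi_k)$ therefore sum to at least
$$\kappa\{1-\psi_k(s_-)\}+\kappa\,\psi_k(s_+)\ge\kappa .$$
Consequently the four values of $\mathsf D(\pi)$ sum to at least $\kappa\mathsf X$.

Let $\mathcal G$ be the set of $(\mathbf U,\mathbf V)$ at which $\mathsf D(\pi)<\kappa^2/4$. Two applications of Cauchy–Schwarz give the standard four-cycle inequality, and hence
$$\mathbb P(\mathcal G)^4\le\mathbb P(\text{all four pairs lie in }\mathcal G)\le\mathbb P(\mathsf X<\kappa)\le e^{-8cT^d}.$$

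Take any library of size at most $e^{cT^d}$. By a union bound, with probability at least $1-e^{-cT^d}$, every member has $\mathsf D\ge\kappa^2/4$. So every selection rule has $\mathbb E\mathsf D\ge(1-e^{-cT^d})\kappa^2/4$. Lemma 3 and (9) prove part (a) with $\eta=\kappa^2/8$.

**Part (b).** Fix $s>0$, and partition $[0,1]^d$ into $n=\lceil T/s\rceil^d$ congruent cubes. Take a rule $\pi$ with worst-case regret $(\rho+o(1))\alpha_K$. For each cube $C$ that contains a task, let $\overline\pi_C$ be the $p$-weighted average of $\pi_k$ over $C$. Treat the whole cube with probability $\overline\pi_C$.

This procedure selects among at most $2^n$ fixed allocations, each of which is a linear policy with constant $\psi_k$. Since $\sum_{x_k\in C}p_k(\pi_k-\overline\pi_C)=0$, the regret changes by at most the largest oscillation of $g$ on a cube. That oscillation is at most $(\sqrt d\,s)^\beta\alpha_K$. Choosing $s$ small completes the proof. $\square$

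### A.6 Technical Lemmas

The first two lemmas use the notation of Appendix A.2.

**Lemma 1 (Removing a Constraint).** *Let $X\subset I$ be finite, and let $I'\subset I\setminus X$ be a nonempty open interval. If an analytic function on $E_X$ vanishes on $E_{X\cup\{y\}}$ for every $y\in I'$, then it vanishes on $E_X$.*

*Proof.* Pick $y_1<y_2$ in $I'$. If $u\in E_X$ and $S_{y_1}(u)<0<S_{y_2}(u)$, then $S_y(u)=0$ for some $y\in(y_1,y_2)$, by continuity of $W$ and $b$. So the function vanishes at $u$. Such points form a nonempty open subset of $E_X\cap\mathbb R^{X'}$ for every finite $X'\supseteq X\cup\{y_1,y_2\}$. Analyticity gives the result. $\square$

**Lemma 2 (Uniqueness).** *Let $X\subset I$ be finite and $x\notin X$. For $y\notin X$, let $D_y$ be a derivative in a fixed direction parallel to $E_X$. Suppose $C_{xy}=D_yS_x$ is continuous in $y$ and $C_{xx}\ne0$. Let $G$ be analytic on $E_X$. If $G=0$ on $E_{X\cup\{x\}}$, and $D_yG=0$ on $E_{X\cup\{y\}}$ for all $y\notin X\cup\{x\}$, then $G\equiv0$.*

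*Proof.* Suppose $G=S_x^jR$ with $R$ analytic, which holds for $j=1$. On $E_{X\cup\{y\}}$,
$$0=D_yG=S_x^{j-1}\big(jC_{xy}R+S_xD_yR\big).$$
Cancel $S_x^{j-1}$ and then set $S_x=0$. This gives $R=0$ on $E_{X\cup\{x,y\}}$ for all $y\ne x$ near $x$. By Lemma 1, $R=0$ on $E_{X\cup\{x\}}$, so $S_x^{j+1}$ divides $G$. Thus $G$ vanishes to infinite order on a hyperplane, and it must be zero. $\square$

The last lemma transfers a stationary prior $\mu$ to the grid. Fix $A>0$, $\varepsilon\in(0,1/(6d\overline p))$ and $\Lambda_0\ge1$. Put $\Lambda=\Delta\lceil\Lambda_0/\Delta\rceil$, and cover $[0,T]^d$ by nonoverlapping cubes $Q$ of side $\Lambda$ aligned with the grid cells. We call these cubes *blocks*.

For each block, independently draw $f_Q\sim\mu$ and $Y_Q=f_Q+\xi_Q$ on all of $\mathbb R^d$. A bar denotes the moving average over a centered cube of side $\Delta$. Define
$$\chi_Q(t)=(1-\varepsilon)\min\Big\{1,\frac{\operatorname{dist}(t,Q^c)}{\varepsilon\Lambda}\Big\},\qquad \Omega_Q=\Big\{\sup_Q|\overline f_Q|\le\tfrac\varepsilon2(\varepsilon\Lambda)^\beta\Big\}.$$
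The signal is $\widetilde f=\sum_Q\mathbf 1_{\Omega_Q}\chi_Q\overline f_Q$. For $t_k\in Q$, the data are
$$\widetilde Z_k=\widetilde f(t_k)+\chi_Q(t_k)\,\overline\xi_Q(t_k)+\{1-\chi_Q(t_k)^2\}^{1/2}\Delta^{-d/2}\zeta_k,\tag{10}$$
with independent standard normals $\zeta_k$. Given $\widetilde f$, these are exactly the rescaled data with $\sigma_k\equiv\overline\sigma$.

Call $k$ *inner* if $\chi_Q(t_k)=1-\varepsilon$. Let $[a]_A$ denote $a$ clipped to $[-A,A]$. Let $\mathcal B_A(\mu)$ be the Bayes regret with $[f(0)]_A$ in place of $f(0)$. By monotone convergence, $\mathcal B_A(\mu)\uparrow\mathcal B(\mu)$. Finally, put
$$m_k=\mathbb E\big[[f_Q(t_k)]_A\mid Y_Q\big],\qquad \mathsf D(\pi)=\sum_{k\text{ inner}}p_k\,\lambda(m_k,\pi_k)\ge0 .$$

**Lemma 3 (Block Prior).** *There is $\Lambda_0=\Lambda_0(\mu,A,\varepsilon)$ such that the following holds for all large $K$. The inner tasks have weight at least $1-3d\overline p\varepsilon$, and every rule satisfies*
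$$\sup_{g\in\mathcal H}\frac{R_K(g,\overline\sigma,\pi)}{\alpha_K}\ge(1-\varepsilon)\big\{(1-3d\overline p\varepsilon)\,\mathcal B_A(\mu)+\mathbb E\,\mathsf D(\pi)\big\}-2\varepsilon .$$

*Proof.* A fraction of at most $2d\varepsilon+o(1)$ of the tasks is not inner, and $p_k\le\overline p/K$. This proves the first claim.

We next check that the signal is feasible. We have $\overline f_Q\in\mathcal F$ and $|\chi_Q(s)-\chi_Q(t)|\le\{\|s-t\|/(\varepsilon\Lambda)\}^\beta$. If $s$ and $t$ lie in the same block, then
$$|\widetilde f(s)-\widetilde f(t)|\le(1-\varepsilon+\varepsilon/2)\|s-t\|^\beta .$$
Otherwise both $|\widetilde f(s)|$ and $|\widetilde f(t)|$ are at most $\frac\varepsilon2\|s-t\|^\beta$. So $\widetilde f\in\mathcal F$. It is also bounded uniformly in $K$, so $\alpha_K\widetilde f(\cdot/r_K)\in\mathcal H$ for large $K$.

For a regular array of $n^d$ points $s_i$ in $Q$,
$$\sup_Q|\overline f_Q|\le\max_i|f_Q(s_i)|+(\sqrt d\,\Lambda/n)^\beta+(\sqrt d\,\Delta)^\beta .$$
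Choose $n$, independently of $\Lambda$, so that the middle term is at most $\frac\varepsilon4(\varepsilon\Lambda)^\beta$. Each $f_Q(s_i)$ has the law of $f(0)$. Hence $2A\,\mathbb P(\Omega_Q^c)\le\varepsilon$ when $\Lambda_0$ is large.

Fix an inner task $k$ in block $Q$. Let $\pi_k^\circ$ be the decision obtained when $\mathbf 1_{\Omega_Q}$ is replaced by one, in this block only. By (10), $\pi_k^\circ$ is a function of $Y_Q$ and of variables independent of $(f_Q,\xi_Q)$. Conditioning on these gives
$$\mathbb E\,\lambda\big([f_Q(t_k)]_A,\pi_k^\circ\big)=\mathcal B_A(\mu)+\mathbb E\,\lambda(m_k,\pi_k^\circ).$$

On $\Omega_Q$, we have $\pi_k^\circ=\pi_k$ and $|\widetilde f(t_k)-(1-\varepsilon)f_Q(t_k)|\le(\sqrt d\,\Delta)^\beta$. Clipping can only lower the loss, and both losses in the last display lie in $[0,A]$. Therefore
$$\mathbb E\,\lambda(\widetilde f(t_k),\pi_k)\ge(1-\varepsilon)\big\{\mathcal B_A(\mu)+\mathbb E\,\lambda(m_k,\pi_k)\big\}-2A\,\mathbb P(\Omega_Q^c)-(\sqrt d\,\Delta)^\beta .$$
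Multiply by $p_k$ and sum over the inner tasks. The claim follows because the worst-case regret is at least the average regret under this prior. $\square$
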